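# THE RESIDUAL THRESHOLD 1/2 FOR STABLE DETERMINISTIC METHODS FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended projection method for bilevel variational inequalities rests on a quasi-nonexpansive mapping that uses two values of the lower-level mapping $F$. We ask how accurate such a mapping can be made by using more values. Let $F$ be pseudomonotone, $L$-Lipschitz and weakly continuous on an infinite-dimensional Hilbert space, without constraints, and let the starting point lie within distance $R$ of a solution. We consider deterministic methods that use a bounded number of evaluations and send solutions to solutions. If the output is uniformly continuous in the starting point, with a modulus independent of $F$, then the worst-case residual is at least $LR/2$, however many evaluations are allowed. The constant is sharp: a new Lipschitz algorithm guarantees $(1/2+4/\sqrt n)LR$ with $2n$ evaluations. If only continuity for each $F$ is required, every positive accuracy can be reached.

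**Keywords:** Variational inequality, bilevel, pseudomonotone, solution mapping, stability, lower bound.

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and a mapping $F$, write $Sol(C,F)$ for the set of $p\in C$ with $\langle F(p),z-p\rangle\ge0$ for all $z\in C$. With a second mapping $G$, the bilevel problem $BVI(C,G,F)$ asks for
$$x^*\in Sol(C,F)\quad\text{with}\quad\langle G(x^*),z-x^*\rangle\ge0\quad\forall z\in Sol(C,F).\tag{1.1}$$

The extended projection method [1] treats (1.1) when $F$ is pseudomonotone, $L$-Lipschitz and weakly continuous. Its main tool is a quasi-nonexpansive mapping that fixes the lower-level solutions [1, Lemma 3.4]. Throughout this paper $C=H$, in which case that mapping is
$$Tx=x-\nu\xi F(x-\xi F(x)).\tag{1.2}$$

For $G(z)=z-x$, the solution of (1.1) is the projection of $x$ onto $Sol(H,F)$. It has zero residual and depends nonexpansively on $x$. Each iterate of [1], started at $x$, is also a Lipschitz function of $x$, with a constant common to all $L$-Lipschitz $F$. However, no bound on its residual is given.

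We ask whether some replacement $T_F$ for (1.2), using any fixed number of evaluations, can be both stable and accurate. By accurate we mean that $\|F(T_Fx)\|\le\varepsilon LR$ whenever $x$ is within distance $R$ of a solution. The identity mapping achieves $\varepsilon=1$. For deterministic methods that send solutions to solutions, and for $\dim H=\infty$, we obtain the following answer.

| Requirement on $x\mapsto T_Fx$ | Infimum of $\varepsilon$ |
|---|---|
| Lipschitz, with a constant independent of $F$ | $1/2$ |
| Uniformly continuous, with a modulus independent of $F$ | $1/2$ |
| Continuous for each $F$ | $0$ |

## 2. Research overview

Without constraints, Korpelevich's extragradient method [2] reads
$$y^k=x^k-\xi F(x^k),\qquad x^{k+1}=x^k-\xi F(y^k).$$
Vuong [3] proved its weak convergence for pseudomonotone mappings of the kind above. The best of its first $n$ residuals is $O(LR/\sqrt n)$; see Dang and Lan [4]. Selecting the best iterate is, however, a discontinuous operation.

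For monotone $F$, no selection is needed. Gorbunov, Loizou and Gidel [5] bound the residual of the last extragradient iterate. The fixed-coefficient method of Lee and Kim [6, Theorem 4.1] has residual at most $2LR/n$ after $n$ steps, independently of the dimension. Hence the threshold $1/2$ has no analogue for monotone mappings.

Attia and Koren [7] showed that Nesterov's method is exponentially sensitive to its starting point, by altering the objective between two nearby trajectories. Zhang, Yang, Karbasi and He [8] combined near-optimal rates with stability under perturbations of a prescribed size, for convex and convex–concave problems. We know of no earlier bound on the accuracy of all stable methods for pseudomonotone problems.

A given explicit iteration is easily delayed by making $F$ small near the start. A general method is harder to defeat. It may normalize $F$, query points unrelated to $x$, and make discontinuous internal decisions. Moreover, stability only compares runs on one and the same $F$.

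Our lower bound uses the two-trajectory idea of [7], adversarial answers as in Nemirovski and Yudin [9], and the concentration argument of Gromov and Milman [10]. Our algorithm keeps its iterates in the ball whose diameter joins $x$ to a solution, a property familiar from Haugazeau's method [11]. Section 3.4 uses normalized steps, as in quasiconvex minimization [12], and averages of directions over small balls, as in Goldstein [13].

## 3. Research content

After rescaling, $L=R=1$. We write $B(c,r)$ for a closed ball and $t_+=\max\{t,0\}$.

**Definition 3.1.** The class $\mathcal P$ consists of the mappings $F:H\to H$ such that

i) $F$ is pseudomonotone: $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$;

ii) $F$ is $1$-Lipschitz and sequentially weakly continuous;

iii) $S(F):=F^{-1}(0)$ is nonempty.

Put $S_1(F)=S(F)+B(0,1)$. By i),
$$\langle F(y),y-p\rangle\ge0\qquad(y\in H,\ p\in S(F)).\tag{3.1}$$

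**Definition 3.2.** An *$N$-evaluation method* is a list of arbitrary maps $Q_j:H^j\to H$, $1\le j\le N+1$. Started at $x$, it queries $z_j=Q_j(x,a_1,\dots,a_{j-1})$ and receives $a_j=F(z_j)$ for $j\le N$. It returns $T_Fx=Q_{N+1}(x,a_1,\dots,a_N)$. The method

i) has *factor $\varepsilon$* if, for every $F\in\mathcal P$, we have $T_F(S(F))\subset S(F)$ and $\|F(T_Fx)\|\le\varepsilon$ for all $x\in S_1(F)$;

ii) is *stable* if, for every $a>0$, there is $b>0$ such that $\|T_Fx-T_Fx'\|\le a$ whenever $F\in\mathcal P$, $x,x'\in S_1(F)$ and $\|x-x'\|\le b$.

### 3.1. Algorithm 1

**Initialization.** Take $x\in H$ and $n\ge3$. Set $x^0=x$, $\rho_0=0$ and $\xi=1/\sqrt2$. Perform Steps 1 and 2 for $k=0,\dots,n-1$.

**Step 1.** Compute $y^k=x^k-\xi F(x^k)$ and $z^k=x^k-\xi F(y^k)$.

**Step 2.** Set $\rho_{k+1}=\big(\rho_k^2+\frac14\|F(x^k)\|^2\big)^{1/2}$. Let $x^{k+1}$ be the projection of $z^k$ onto $B(x,\rho_{k+1})$.

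**Step 3.** Put $m=2\rho_n/\sqrt n$. If $m=0$, return $x$. Otherwise return
$$T_Fx=\frac1\Omega\sum_{k<n}\omega_kx^k,\qquad\omega_k=(2m-\|F(x^k)\|)_+,\qquad\Omega=\sum_{k<n}\omega_k.$$

Two lemmas will be needed for the lower bound.

**Lemma 3.1** (Kirszbraun–Valentine [14]). *A $\theta$-Lipschitz map from a subset of $H$ into a Hilbert space has a $\theta$-Lipschitz extension to $H$.*

Composing with the projection onto a ball, we can also preserve a bound on the norm. The next lemma is a version of the Ramsey phenomenon of [10] in which some vectors are kept exactly fixed.

**Lemma 3.2.** *Let $\dim H=\infty$, and let $E$ be a finite-dimensional Euclidean space with orthonormal basis $e_1,e_2,\dots$. Cover the set of linear isometries $E\to H$ by arbitrary subsets $\mathcal U_1,\dots,\mathcal U_l$. For each $i$, let $V_i$ be an orthogonal map of $E$ fixing $e_1,\dots,e_{k_i}$. Then for every $\kappa>0$ there are $i$ and $U,U'\in\mathcal U_i$ that agree on $e_1,\dots,e_{k_i}$ and satisfy $\|U'-UV_i\|\le\kappa$.*

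**Proof.** Embed $\mathbb R^n$ in $H$. Let $\Gamma$ be an $n\times\dim E$ matrix of independent centered Gaussians of variance $1/n$. Round its entries to multiples of $1/n$ and apply Gram–Schmidt to the columns. When they are independent, this gives an isometry $U(\Gamma)$.

The map $U(\cdot)$ takes countably many values, each on a Borel set, so the events below are measurable. Its first $k$ columns depend only on the first $k$ columns of $\Gamma$. Since $\Gamma^T\Gamma$ tends to the identity in probability, $U(\Gamma)$ is defined and within $\kappa/3$ of $\Gamma$ with probability tending to $1$.

For large $n$, one of the events $\{U(\Gamma)\in\mathcal U_i,\ \|U(\Gamma)-\Gamma\|\le\kappa/3\}$ therefore has probability at least $1/(2l)$. By Fubini's theorem, we can fix the first $k_i$ columns so that the corresponding section $Z$ has conditional probability at least $1/(2l)$. By rotation invariance, so does $ZV_i$.

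The Gaussian Poincaré inequality says that a $1$-Lipschitz function of independent Gaussians of variance $1/n$ has variance at most $1/n$. Apply it to the Frobenius distance from $Z$. This gives $\operatorname{dist}(Z,ZV_i)^2/(2l)^2\le1/n$. For large $n$ there are thus $\Gamma,\Gamma'\in Z$ with $\|\Gamma'-\Gamma V_i\|\le\kappa/3$. Take $U=U(\Gamma)$ and $U'=U(\Gamma')$. ∎

### 3.2. Accuracy of Algorithm 1

**Theorem 3.1.** *In any real Hilbert space, Algorithm 1 uses $2n$ evaluations. For $F\in\mathcal P$, the mapping $T_F$ is Lipschitz with a constant depending only on $n$. For all $x\in H$ and $p\in S(F)$,*
$$\|T_Fx-p\|^2\le\|x-p\|^2-\tfrac14\big(1-\tfrac2n\big)\|F(x)\|^2,\tag{3.2}$$
$$\|F(T_Fx)\|\le\Big(\frac12+\frac4{\sqrt n}\Big)\|x-p\|.\tag{3.3}$$
*In particular, the method is stable and has factor $1/2+4/\sqrt n$.*

**Proof.** Expanding the square and using (3.1) at $y^k$ gives
$$\|z^k-p\|^2\le\|x^k-p\|^2-\xi^2\|F(x^k)\|^2+\xi^2\|F(y^k)-F(x^k)\|^2\le\|x^k-p\|^2-\tfrac14\|F(x^k)\|^2.$$
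We show by induction that
$$\|x^k-p\|^2\le\|x-p\|^2-\rho_k^2.\tag{3.4}$$
This is clear for $k=0$. If it holds for $k$, then with $\rho=\rho_{k+1}$ we have $\|z^k-p\|^2\le\|x-p\|^2-\rho^2$. This suffices when $z^k\in B(x,\rho)$. Otherwise
$$2\langle z^k-x,p-x\rangle\ge\|z^k-x\|^2+\rho^2\ge2\rho\|z^k-x\|.$$
Hence $\langle x^{k+1}-x,p-x\rangle\ge\rho^2=\|x^{k+1}-x\|^2$, which gives (3.4) for $k+1$.

The number $m$ is the root mean square of $\|F(x^k)\|$ over $k<n$. Therefore $\Omega\ge nm$. Also $m\le2\|x-p\|/\sqrt n$ by (3.4). If $m=0$, then $F(x)=0$ and both inequalities are trivial, so let $m>0$. As $\omega_0/\Omega\le2/n$, convexity and (3.4) give (3.2).

Since $\|x^k-x\|\le\rho_k$, (3.4) places every $x^k$ in the ball with center $c=(x+p)/2$ and radius $\|x-p\|/2$. A weighted mean minimizes the weighted sum of squared distances, so
$$\sum_k\frac{\omega_k}\Omega\|x^k-T_Fx\|^2\le\sum_k\frac{\omega_k}\Omega\|x^k-c\|^2\le\frac{\|x-p\|^2}4.$$
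Thus some $x^k$ with $\omega_k>0$ is within $\|x-p\|/2$ of $T_Fx$. It satisfies $\|F(x^k)\|<2m$, and (3.3) follows.

Finally, projection onto a ball is jointly Lipschitz in the point, center and radius. By induction, $x^k,\rho_k,\omega_k$ and $\Omega$ are Lipschitz in $x$, with constants depending only on $n$. We have $\|x^k-x\|\le\rho_n\le\Omega$. On the convex cone $\{0\le\omega\le\Omega,\ \|v\|\le\Omega\}$, the map $(\omega,v,\Omega)\mapsto\omega v/\Omega$, extended by $0$ at the origin, is $1$-Lipschitz for the sum norm, because its partial derivatives have norm at most $1$. Hence $T_Fx-x=\sum_k\omega_k(x^k-x)/\Omega$ is Lipschitz as claimed. ∎

### 3.3. The lower bound

**Theorem 3.2.** *Let $\dim H=\infty$ and $N\ge1$. If a stable $N$-evaluation method has factor $\varepsilon$, then $\varepsilon\ge1/2$.*

**Proof.** Suppose that $0\le\varepsilon<1/2$. Our test mappings are very small near the starting point, and their norm exceeds $\varepsilon$ on a ridge around the solution. Continuity forces the output inside the ridge. We then find one mapping that produces two runs with almost the same start and different outputs.

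Choose $\varepsilon<r<1/2$ and $2r<D'<D<1$ with $D\ge1/2$. Take a smooth $\phi:[0,\infty)\to[0,\infty)$ that is linear near $0$, vanishes at $0$ and on $[2r,\infty)$, and satisfies $\phi(r)>\varepsilon$ and $\sup|\phi'|<1$. Put $\lambda(z)=\phi(\|z\|)/\|z\|$. This is a smooth function of $\|z\|^2$, and $z\mapsto\lambda(z)z$ has Lipschitz constant less than $1$.

**Lemma 3.3.** *There is $\theta\in(0,1/10]$, with $2\theta<r$ and $D+3\theta\le1$, for which the following holds. Let $c\in H$, and suppose that*

- *$A:H\to H$ is Lipschitz and $\frac12$-strongly monotone, and $A(z)=z-c+\Delta(z)$ on $B(c,D')$, where $\Delta$ is $\theta$-Lipschitz and $\|\Delta\|\le\theta$;*
- *$\mu:H\to\mathbb R$ is $\theta$-Lipschitz and vanishes outside $B(c,D')$;*
- *$0<\eta\le\theta/\operatorname{Lip}(A)$, and $P$ is the orthogonal projection onto a finite-dimensional subspace $W\ni c$.*

*Put $\Phi(z)=\big((\lambda(z-c)+\mu(z))_++\eta\big)A(z)$ and $F=P\circ\Phi\circ P$. Then $F\in\mathcal P$, and $S(F)=p+W^\perp$ for some $p\in W\cap B(c,2\theta)$. If $\mu=0$, then $\|F(z)\|>\varepsilon$ whenever $\|Pz-c\|=r$.*

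**Proof.** The map $(\lambda(z-c)+\mu(z))A(z)$ vanishes outside $B(c,D')$. Inside, it differs from $\lambda(z-c)(z-c)$ by a map with Lipschitz constant $O(\theta)$. Taking the positive part of the scalar factor does not increase the Lipschitz constant: split any segment at a zero of that factor. The term $\eta A$ adds at most $\theta$. So $F$ is $1$-Lipschitz for small $\theta$.

The mapping $F$ is a positive function times the monotone mapping $P\circ A\circ P$, so it is pseudomonotone. It is sequentially weakly continuous because $P$ has finite rank. On $W$, the mapping $P\circ A$ is continuous and $\frac12$-strongly monotone. It therefore has a unique zero $p$, and $\|p-c\|\le2\|A(c)\|\le2\theta$. If $\mu=0$ and $\|Pz-c\|=r$, then $\|F(z)\|\ge\phi(r)(1-\theta/r)>\varepsilon$ for small $\theta$. ∎

**Step 1. A family of monotone mappings.**

Let $M=2^N$, and let $E$ be Euclidean of dimension $M+2N+3$, with orthonormal basis $(e_i)$. We regard $E$ as a subspace of $E\times\mathbb R$, with norm $|\cdot|$. For $1\le i\le M+1$ put
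$$s_i=50^{M+1-i}De_i,\qquad c_0=0,\qquad c_i=s_1+\dots+s_i,\qquad B_i=B(c_{i-1},25|s_i|)\subset E\times\mathbb R.$$
For $i\le M$ we have $B_{i+1}=B(c_i,|s_i|/2)\subset B(c_{i-1},\frac32|s_i|)$, so these balls are nested. Write
$$x=c_M,\qquad s=c_{M+1},\qquad u=e_{M+1}.$$

Choose a smooth $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[24,\infty)$, with $|\chi'|\le1/20$. Define
$$h(\pi)=\sum_{i=1}^{M+1}\chi\big(|\pi-c_{i-1}|/|s_i|\big)s_i\qquad(\pi\in E\times\mathbb R).$$
The terms vary on disjoint shells, so $h$ is $\frac1{20}$-Lipschitz. It equals $s$ on $B(s,D)$.

For a linear isometry $U:E\to H$, put
$$\pi_U(z)=(U^*z,\|z-UU^*z\|),\qquad h_U=U\circ h\circ\pi_U,\qquad\lambda_U(z)=\lambda(z-Us).$$
The map $\pi_U$ is $1$-Lipschitz, and $|\pi_U(z)-c|=\|z-Uc\|$ for $c\in E$.

**Step 2. The run attached to $U$ and $\eta$.**

Fix $U$, $0<\eta\le\theta/2$ and a set $J\subset\{1,\dots,N\}$. Start the method at $Ux$. For its query $z_j$, write $\pi_j=\pi_U(z_j)$ and $y_j=U^*z_j$. If $j\in J$, choose by a fixed rule a unit vector $f_j\in E$ orthogonal to $e_1,\dots,e_{M+1}$, to $y_1,\dots,y_j$, and to all earlier $f_i$. Set
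$$\psi_j(\pi)=\min\big(\{1\}\cup\{|\pi-\pi_i|:i\in J,\ i<j\}\big),\qquad\nu(\pi)=\frac\theta{2N}\sum_{j\in J}\psi_j(\pi)f_j.$$
The function $\nu$ is $\frac\theta2$-Lipschitz and bounded by $\frac\theta2$. Put $\nu_j=\nu(\pi_j)$ for $j\in J$, and $\nu_j=0$ otherwise. Only indices up to $j$ contribute to $\nu_j$, so we can answer the query by
$$a_j=(\lambda_U(z_j)+\eta)\big(z_j-h_U(z_j)-U\nu_j\big).\tag{3.5}$$

The query $z_j$ depends on $J$ only through $J\cap\{1,\dots,j-1\}$. All choices of $J$ together thus produce fewer than $M$ query points. Fix $k\le M$ such that $\pi_U$ sends none of them into $B_k\setminus B_{k+1}$. Now determine $J$ recursively by putting $j\in J$ exactly when $\pi_j\in B_{k+1}$.

This defines the run attached to $(U,\eta)$. Call its queries *inner* if $j\in J$ and *outer* otherwise. Outer queries have $\pi_j\notin B_k$, so they are at distance at least $1$ from inner ones.

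We claim that the output $t$ of this run satisfies
$$\|t-Us\|<r.\tag{3.6}$$
By Lemma 3.1, the values $\Delta(z_j)=-U\nu_j$ extend to a $\theta$-Lipschitz map bounded by $\theta$. Apply Lemma 3.3 with $c=Us$, $A(z)=z-h_U(z)+\Delta(z)$ and $\mu=0$. Here $\operatorname{Lip}(A)\le2$. Take $W$ to contain $t$ and all queries and answers. The resulting $F$ reproduces the run.

The segment $[p,Ux]$ lies in $S_1(F)$. On it, $z\mapsto\|PT_Fz-Us\|$ is continuous by stability. It never equals $r$, because the method has factor $\varepsilon$. At $z=p$ it is at most $2\theta<r$, since $T_Fp\in S(F)$. This proves (3.6).

**Step 3. A limiting run.**

The *record* of a run is $(k,J,(\pi_j,f_j)_{j\in J},U^*t)$. By (3.6), the closure $X$ of the set of records is compact. There is a point of $X$ with the following property, where $k$ and $J$ are its first two entries and $E_0=\operatorname{span}(e_1,\dots,e_{k-1})$.

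**(R)** *For every orthogonal $V$ fixing $E_0$ pointwise and every $\kappa>0$, there are $0<\eta\le\kappa$ and isometries $U,U'$ that agree on $E_0$, with $\|U'-UV\|\le\kappa$, such that the records of $(U,\eta)$ and $(U',\eta)$ have these $k,J$ and lie within $\kappa$ of the point.*

Indeed, otherwise every point of $X$ has a pair $(V,\kappa)$ for which this fails. Cover $X$ by finitely many of the corresponding neighborhoods. Fix $\eta\le\theta/2$ smaller than all their radii, and group the isometries by the neighborhoods containing their records. Lemma 3.2, with tolerance $\eta$, gives a contradiction.

From now on, $\pi_j,y_j,f_j,\psi_j$ and $\nu$ refer to this limiting record, and $\bar t$ is its last entry. It inherits the orthogonality relations of Step 2, as well as $\pi_j\in B_{k+1}$ and $|\bar t-s|\le r$. In particular,
$$\langle y_j,e_k\rangle>0\quad(j\in J),\qquad\langle\bar t,u\rangle>0.\tag{3.7}$$

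**Step 4. A direction that moves the output but hardly moves the start.**

Call $i,j\in J$ *equivalent* if $\pi_i=\pi_j$. Let $I$ consist of the first index of each class, and let $I_0=\{j\in I:\langle y_j,u\rangle=0\}$. Put $b_j=h(\pi_j)+\nu(\pi_j)$ for $j\in J$. For parameters $\zeta\in\mathbb R^I$, put $m_j=b_j+\zeta_jy_j$. For $i,j\in I$,
$$\langle m_i,f_j\rangle=0\quad(i<j),\qquad\langle m_j,f_j\rangle=\frac\theta{2N}\psi_j(\pi_j)>0.\tag{3.8}$$
Hence $e_1,\dots,e_{k-1},x$ and the $m_j$ are linearly independent for every $\zeta$. Consider the conditions

**(A)** $\bar t\notin E_0+\operatorname{span}(x,\ m_j:j\in I\setminus I_0)$;

**(B)** $y_i\notin E_0+\operatorname{span}(m_j:j\in I)$ for every $i\in I$.

They say that certain Gram determinants, which are polynomials in $\zeta$, do not vanish. None of these polynomials is identically zero. For (A), choose $\zeta$ so that $m_j\perp u$ for $j\in I\setminus I_0$. For (B), choose it so that every $m_j\perp e_k$. In both cases (3.7) gives the condition. We can therefore fix $\zeta$ satisfying (A), (B) and $|\zeta_j|\le\theta/2$.

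Let $E'$ be the span of $e_1,\dots,e_{M+1},\bar t$ and all $y_j,f_j$. It is a proper subspace of $E$. By (B), there is $v'\in E'$ orthogonal to $E_0$ and to all $m_j$, with $\langle v',y_j\rangle\ne0$ for all $j\in I$.

By (3.8), for each $l\in I$ there is $v^{(l)}\in\operatorname{span}(f_j:j\in I,\ j\ge l)$ such that $\langle v^{(l)},m_j\rangle$ equals $1$ for $j=l$ and $0$ otherwise. This vector is orthogonal to $E_0$, $x$ and $y_l$. We distinguish two cases.

*Case 1: $\langle v^{(l)},\bar t\rangle\ne0$ for some $l\in I_0$.* Take $v=v^{(l)}$, and change the sign of $v'$ if necessary so that $\langle v',y_l\rangle<0$. Call the class of $l$ *exceptional*.

*Case 2: there is no such $l$.* By (A), take $v''\in E'$ orthogonal to the space in (A) but not to $\bar t$. Put $v=v''-\sum_{l\in I_0}\langle v'',m_l\rangle v^{(l)}$, which is orthogonal to all $m_j$. No class is exceptional.

In both cases,
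$$v\perp E_0,\qquad\langle v,x\rangle=0,\qquad\langle v,\bar t\rangle\ne0.\tag{3.9}$$
Let $v_\tau=(v+\tau v')/|v+\tau v'|$, $\alpha_j=\langle y_j,v_\tau\rangle$ and $\beta_j=\langle b_j,v_\tau\rangle$. For all small $\tau>0$, every $\alpha_j$ is nonzero, and
$$|\beta_j|\le\tfrac\theta2|\alpha_j|\ \text{ outside the exceptional class},\qquad\alpha_j<0<\beta_j\ \text{ in it}.\tag{3.10}$$

**Step 5. Two runs on one mapping.**

Take a unit vector $w\in E$ orthogonal to $E'$. Let $V$ be a rotation in the plane of $v_\tau$ and $w$, with $d:=Vv_\tau-v_\tau$ of small length $\delta>0$. It fixes $E_0$, and we let it fix the last coordinate of $E\times\mathbb R$. For $y,c\in E'$,
$$Vy-y=\langle y,v_\tau\rangle d,\qquad|Vy-c|^2-|y-c|^2=\delta^2\langle y,v_\tau\rangle\langle c,v_\tau\rangle.$$

Apply (R), and mark the second run by primes. The symbols $z_j,z'_j,\nu_j,\nu'_j,t,t'$ refer to these two actual runs. Below, constants in $O(\cdot)$ are independent of $\delta,\tau,\kappa$, while $o(1)$ refers to $\kappa\to0$ with $\delta,\tau$ fixed.

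Both $h$ and $\lambda(\cdot-s)$ are Lipschitz functions of the squared distances to the points $c_i\in E'$. Therefore
$$|V\pi_j-\pi_j|=\delta|\alpha_j|,\qquad|h(V\pi_j)-h(\pi_j)|+|\lambda(V\pi_j-s)-\lambda(\pi_j-s)|=O(\delta^2|\alpha_j|).\tag{3.11}$$
Since inner queries and outputs are bounded, (R) gives, for $j\in J$,
$$\pi_U(z_j)\to\pi_j,\qquad\pi_U(z'_j)\to V\pi_j,\qquad U^*t\to\bar t,\qquad U^*t'\to V\bar t.\tag{3.12}$$

We first correct for the exceptional class. In Case 2, put $g=0$. In Case 1, we have $|\pi_l-s|\ge D$ because $y_l\perp u$. Choose, independently of $\delta$ and $\tau$, a Lipschitz function $\sigma:E\times\mathbb R\to[0,1]$ that equals $1$ near $\pi_l$ and vanishes on $B(s,D')$, outside $B_k$, and near every $\pi_j\ne\pi_l$. By (3.10), there is a nondecreasing Lipschitz function $\gamma:\mathbb R\to[-\beta_l,0]$ that equals $-\beta_l$ near $\alpha_l$ and $0$ near $0$. Define
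$$g(z)=\sigma(\pi_U(z))\,\gamma\big(\delta^{-2}\langle U^*z-y_l,d\rangle\big)\,Ud.$$
Its Lipschitz constant is bounded independently of $\kappa$. Since $\gamma$ is nondecreasing and $\beta_l\le|b_l|$,
$$\|g\|=O(\delta),\qquad\langle g(z)-g(z'),z-z'\rangle\ge-O(\delta)\|z-z'\|^2.\tag{3.13}$$
For small $\delta$ and then small $\kappa$, (3.12) shows that $g(z'_j)=-\beta_lUd$ for exceptional $j$, and that $g=0$ at every other query of either run.

The remaining corrections are prescribed at the queries by
$$\begin{aligned}
\Delta(z_j)&=-U\nu_j,&\Delta(z'_j)&=(h_U-h_{U'})(z'_j)-U'\nu'_j-g(z'_j),\\
\mu(z_j)&=0,&\mu(z'_j)&=(\lambda_{U'}-\lambda_U)(z'_j).
\end{aligned}$$
The radial functions defining $h_U$ and $\lambda_U$ have bounded Lipschitz gradients, and $\|U'-U\|\le\delta+\kappa$. Thus $h_U-h_{U'}$ and $\lambda_{U'}-\lambda_U$ have supremum and Lipschitz constant $O(\delta)+o(1)$. In particular, $\|\Delta\|$ and $|\mu|$ are at most
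$$\theta/2+O(\delta)+o(1).\tag{3.14}$$
We check that (3.14) also bounds their difference quotients. There are four kinds of pairs.

(a) *One query is outer.* As $U=U'$ on $E_0$, at outer queries of either run we have $h_U=h_{U'}$ and $\lambda_U=\lambda_{U'}=0$. So $\Delta$ and $\mu$ vanish there. These points are at distance at least $1$ from the inner queries of both runs.

(b) *Both are inner, with inequivalent indices $i,j$.* Their distance is at least $|\pi_i-\pi_j|-O(\delta)-o(1)$. Up to $O(\delta)+o(1)$, the values of $\mu$ are zero and those of $\Delta$ are $-U\nu(\pi_i)$ and $-U\nu(\pi_j)$. Now use that $\nu$ is $\frac\theta2$-Lipschitz.

(c) *Both are inner and equivalent, from the same run.* Then $g$ has the same value at both. The bound follows from the Lipschitz estimates above and from the $\frac\theta2$-Lipschitz dependence of $\nu_j$, or $\nu'_j$, on the query.

(d) *Both are inner and equivalent, from different runs.* Call them $z_i$ and $z'_j$. By (3.11) and (3.12), their distance is at least $\delta|\alpha_j|-o(1)$, which is positive for small $\kappa$. Since $h_{U'}(z'_j)+U'\nu'_j=U(b_j+\beta_jd)+o(1)$,
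$$\Delta(z'_j)-\Delta(z_i)=U\big(h(V\pi_j)-h(\pi_j)\big)-\big(\beta_jUd+g(z'_j)\big)+o(1).$$
The second bracket vanishes in the exceptional class. Otherwise its norm is at most $\frac\theta2\delta|\alpha_j|$, by (3.10). By (3.11), both the first bracket and $\mu(z'_j)$ are $O(\delta^2|\alpha_j|)+o(1)$. Dividing by the distance gives (3.14).

Now fix $\delta$ small enough, independently of $\tau$. For each small $\tau$ and all sufficiently small $\kappa$, the prescriptions are consistent and $\theta$-Lipschitz, and $\|\Delta\|\le\theta$. We also set $\mu=0$ outside $B(Us,D')$. This preserves its Lipschitz bound, because $\lambda_{U'}-\lambda_U$ vanishes there. Extend $\Delta$ and $\mu$ by Lemma 3.1, and put
$$A(z)=z-h_U(z)+g(z)+\Delta(z).$$
By (3.13), $A$ is $\frac12$-strongly monotone. It equals $z-Us+\Delta(z)$ on $B(Us,D')$. Its Lipschitz constant is bounded independently of $\kappa$, so $\eta\operatorname{Lip}(A)\le\theta$ for small $\kappa$.

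Apply Lemma 3.3 with $W$ containing all queries and answers of both runs. By construction, the resulting $F\in\mathcal P$ gives the answers (3.5) in both runs. Thus $T_F(Ux)=t$ and $T_F(U'x)=t'$. Both starting points are within $D+2\theta+O(\delta)+o(1)\le1$ of a zero. Finally,
$$\|U'x-Ux\|=\delta|\langle x,v_\tau\rangle|+o(1),\qquad\|t'-t\|\ge\delta|\langle\bar t,v_\tau\rangle|-o(1).$$
Let $\kappa\to0$ and then $\tau\to0$. By (3.9), the first quantity tends to $0$ while the second stays bounded away from $0$. This contradicts stability and proves Theorem 3.2. ∎

### 3.4. Continuity without uniformity

Stability in Theorem 3.2 cannot be weakened to continuity.

**Theorem 3.3.** *In any real Hilbert space and for every $\varepsilon\in(0,1)$, there are $N$ and an $N$-evaluation method with factor $\varepsilon$ such that the restriction of $T_F$ to $S_1(F)$ is continuous for every $F\in\mathcal P$.*

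**Proof.** Put $\delta=\varepsilon/3$, $d=\delta^2/800$ and $n=\lceil8/d^4\rceil$. Let $\hat F=F/\|F\|$, with $\hat F=0$ on $S(F)$. Take $x\in S_1(F)$ and set $z^0=x$. In the *first phase*, for $k<n$, compute
$$q_0=z^k,\qquad q_{i+1}=q_i-\frac dn\hat F(q_i)\quad(i<n),\qquad z^{k+1}=\frac{q_0+q_n}2,\qquad g_k=\frac1n\sum_{i<n}\hat F(q_i).$$
For $p\in S(F)$, (3.1) gives
$$\|q_{i+1}-p\|^2\le\|q_i-p\|^2+\frac{d^2}{n^2},\qquad\|z^{k+1}-p\|^2\le\|z^k-p\|^2+\frac{d^2}{2n}-\frac{d^2}4\|g_k\|^2.$$
Each $q_i$ is within $d$ of its $z^k$. Hence, from any point of this phase onward, the distance to $p$ grows by at most $2d$. All these points lie in $B(x,3)$. Summation gives $\sum_k\|g_k\|^2\le8/d^2$, so some $\|g_k\|\le d$.

Let $\bar z$ be the mean of the $z^k$ with weights $(2d-\|g_k\|)_+$. If all weights vanish, which requires $x\notin S_1(F)$, take $\bar z=z^n$.

Consider the convex set
$$K=\{t\in B(x,3):\langle F(y),t-y\rangle\le\delta^2/4\ \text{ for all }y\in B(x,4)\}.$$
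Testing with $y=t-\frac\delta2\hat F(t)$ shows that $\|F\|\le\delta$ on $K$. Since $\|F\|\le5$ on $B(x,4)$, (3.1) shows that $K$ contains every point of $B(x,3)$ within $3d$ of a zero.

We claim that $\bar z\in K$. Otherwise some $z^k$ with $\|g_k\|<2d$ has $\langle F(y),z^k-y\rangle>200d$ for some $y\in B(x,4)$. For each point $q_i$ of that block, put $y'=y+15d\hat F(q_i)$. Then
$$\langle F(y'),q_i-y'\rangle>200d-15d\cdot8-5\cdot16d=0.$$
Pseudomonotonicity, in contrapositive form, gives $\langle F(q_i),q_i-y'\rangle>0$. Hence $\langle\hat F(q_i),z^k-y\rangle>14d$. Averaging gives $7\|g_k\|>14d$, a contradiction.

List the points of the first phase in order, ending with $z^n$. Continue with $\lceil6/d\rceil$ equal steps from $z^n$ to $\bar z$. This gives $w_0=x,\dots,w_l=\bar z$, with consecutive distances at most $d$ and with $l$ depending only on $\varepsilon$. Let $w(\cdot)$ be the piecewise linear path with $w(j)=w_j$. Evaluate $F$ at every $w_j$ and return
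$$T_Fx=w(\tau),\qquad\tau=\sum_{i=0}^l\min\Big\{1,\ \max_{j\ge i}\big(\|F(w_j)\|/\delta-1\big)_+\Big\}.$$
The last summand is zero, so $\tau\le l$. If $\|F(w_j)\|\ge2\delta$, then $\tau\ge j+1$. Therefore $\|F(w_{\lceil\tau\rceil})\|<2\delta$, and $\|F(T_Fx)\|\le2\delta+d\le\varepsilon$.

It remains to prove continuity at $x_0\in S_1(F)$.

*Case 1: the first phase from $x_0$ meets no zero of $F$.* Then every $w_j$ is continuous at $x_0$, and so is $T_F$.

*Case 2: $w_i$ is its first zero.* Then $w_0,\dots,w_i$ are continuous at $x_0$. For nearby $x\in S_1(F)$, the point $w_i$ is within $d$ of that zero, and the rest of the first phase stays within $3d$ of it. These points belong to $K$, and by convexity so does the final segment. Thus $\|F(w_j)\|\le\delta$ for all $j\ge i$. It follows that $\tau\le i$ and that the output is a continuous function of $w_0,\dots,w_i$.

For $x_0\in S(F)$ we have $i=0$, so $T_Fx_0=x_0$. ∎

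## 4. Conclusion

For unconstrained pseudomonotone problems in infinite dimensions, the mapping (1.2) can be replaced by a Lipschitz quasi-nonexpansive mapping whose guaranteed residual is arbitrarily close to $LR/2$. No stable deterministic method that uses boundedly many evaluations and sends solutions to solutions can guarantee less than $LR/2$.

In particular, the strong convergence in [1] cannot be supplemented by a residual rate for its iterates that is uniform over the class, even for $C=H$ and $G(z)=z-x^0$. The same holds for every modification within this class of methods. We have not determined whether the value $1/2$ itself is attained, and the lower bound makes no claim in a fixed finite dimension.
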